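# Keeping the Tails: One Coreset for All Rearrangement Invariant Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coreset is a small reweighted part of a data set on which every model has nearly the same risk as on the whole. We determine how large it must be when risk is assessed by an arbitrary rearrangement invariant coherent risk measure or norm and the losses are arbitrary sublinear functions of $d$ parameters. The answer is an explicit expression in the *fundamental function*, and one coreset attains it for all risk measures at once. Up to logarithmic factors, the bound is optimal at constant accuracy for every individual risk measure and norm. It is optimal at all accuracies for every spectral risk measure, and for every coherent risk measure with a submultiplicative fundamental function. For instance, about $d/(1-\alpha)$ points are needed for $\operatorname{CVaR}_\alpha$ and about $d^{3/2}$ for the $\chi^2$ divergence risk measure. Under the Kullback-Leibler divergence risk measure, some data sets cannot even be halved.

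## 1 Introduction

Readers who prefer a non-technical account will find one in Appendix A.4.

A learning system that must guard against rare, large losses can be trained with a risk measure $R$ in place of the average. Fröhlich & Williamson (2023) organize such risk measures by their fundamental function $\phi(t)$, the risk assigned to a unit loss of probability $t$. They leave two questions open. Can the amount of data that a risk measure requires be read off from $\phi$? And how do the Marcinkiewicz, Orlicz and Lorentz constructions, which share the same $\phi$, compare quantitatively?

They ask the first question about independent samples. There, relative accuracy is impossible without tail assumptions, since one unseen point may carry all the risk. We study both questions when the data are at hand and we may *choose* which $m$ of the $n$ points to keep. No tail assumption is then needed.

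Let $\sigma(u)=\sup_{1/n\le t\le1}\phi(ut)/\phi(t)$. We show that the error is governed by
$$
\varepsilon_\phi^2=\frac dm\,\sup_{D/m\le u\le1}\frac{\sigma(u)}{u}\min\{1,D\sigma(u)\}, \tag{1}
$$
where $D=1$ for linear models and $D=\sqrt d$ for general sublinear losses. Up to powers of $\log n$:

- One coreset, built without knowledge of $R$, has error at most $\varepsilon_\phi$ for every $R$ for which this number is small.
- If $\varepsilon_\phi$ is large, then on some data set no coreset achieves a small constant error, even one designed for $R$.
- For general losses and a broad class of coherent risk measures, the best worst-case error is $\varepsilon_\phi$ itself.

### 1.1 Related Work

Coresets for $\mathcal L^p$ norms of linear models go back to Bourgain et al. (1989). About $d^{\max\{1,p/2\}}$ points are needed, and they can be sampled using Lewis weights (Cohen & Peng, 2015). Jambulapati et al. (2024) extend the near-linear bound to sums of losses with at most quadratic growth. Jambulapati et al. (2023) treat sums of arbitrary seminorms. For sums of their $p$-th powers they either assume uniform smoothness or obtain the size $d^{2-1/p}$, for $p\le2$. In these works the objective is a sum over the data.

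Closest to our question are Song et al. (2019), who follow Andoni et al. (2018). They obtain coresets of polynomial size for Orlicz norms of polynomial growth. For general symmetric norms their regression guarantee loses a factor of at least $\sqrt d$, and they ask for accuracy $1+\delta$. We obtain this accuracy by row sampling, although not in their input-sparsity running time. Błasiok et al. (2017) characterize the streaming complexity of a symmetric norm of a single vector. For the estimation of risk measures from independent samples, see Bartl & Tangpi (2020), Levy et al. (2020) and Li (2026).

We borrow several ideas. Braverman et al. (2019) preserve many rank-weighted clustering objectives at once through sums of largest losses. Varadarajan & Xiao (2012) rank data by repeatedly peeling off small subsets. For linear models we peel off volumetric spanners (Hazan & Karnin, 2016), found by local search as in Bhaskara et al. (2023). Chaining with sup-norm entropy follows Bourgain et al. (1989). Our lower bound uses maxima over codewords, as in Feldman (2016), supported on a design in the sense of Nisan & Wigderson (1994).

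### 1.2 Contributions

Our main results are the universal coreset of Theorem 4.3 and the lower bounds of Theorem 5.1. The key step is an entropy estimate which does not refer to any risk measure (Proposition 3.2). We also show that the Marcinkiewicz norm can have much smaller coresets than an equivalent coherent risk measure (Proposition 5.3).

### 1.3 Use in Machine Learning

A practitioner often has to try several risk measures before settling on one. Our coreset can be stored first and the risk measure chosen afterwards. Formula (1) says which tail sensitivities the stored data still support.

### 1.4 Notation and Assumptions

Throughout, $d\le m\le n$, $n\ge4$ and $L=\log_2 n$. The letter $C$ denotes a sufficiently large absolute constant, which may change between occurrences. We write $a\lesssim b$ for $a\le L^Cb$. The data are indexed by $[n]=\{1,\dots,n\}$, and $P$ is the uniform measure on them. A vector $X\in\mathbb R^n$ is a random variable under any probability measure $\mu$ on $[n]$. We write $X^\pm$ for its positive and negative parts and $\chi_A$ for an indicator. A *cube* is a sup-norm ball. The *dyadic* numbers are $1,2,4,\dots$

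## 2 Fundamental Functions and Coresets

### 2.1 Rearrangement Invariant Risk Measures and Norms

We let $R$ be one of the following:

- a rearrangement invariant (r.i.) coherent risk measure on $\mathcal L^\infty[0,1]$, that is, a monotone, subadditive, positively homogeneous and translation equivariant functional of the distribution;
- an r.i. Banach function norm on $[0,1]$ with $R(1)=1$. In this case all losses are assumed nonnegative.

We write $R_\mu(X)$ for the value of $R$ on the distribution of $X$ under $\mu$. The fundamental function $\phi(t)=R(\chi_{[0,t]})$ is non-decreasing, $\phi(t)/t$ is non-increasing, and $t\le\phi(t)\le1$.

Let $T_s^\mu(X)$ be the integral over $[0,s]$ of the decreasing quantile function of $X$ under $\mu$. Then
$$
T_s^\mu(X)=s\operatorname{CVaR}_{1-s}(X)=\min_{c\in\mathbb R}\;sc+\mathbb E_\mu(X-c)^+. \tag{2}
$$
The minimum is attained at a value $c$ of $X$ with $\mu(X>c)\le s$.

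**Proposition 2.1.** *Let $X,Y$ take finitely many values, nonnegative ones if $R$ is a norm. If $T_s(X)\le T_s(Y)$ for all $s$, then $R(X)\le R(Y)$. In particular, $T_s(X)\le R(X)\,s/\phi(s)$ for $X\ge0$.*

*Proof.* For risk measures the first claim follows from the representation of Kusuoka (2001) and Jouini et al. (2006). For norms see Bennett & Sharpley (1988, Chapter 2, Section 4). For the second claim, compare $X$ with $s^{-1}T_s(X)\chi_{[0,s]}$. ∎

### 2.2 Losses and Coresets

**Definition 2.2.** A *data set* is a family of sublinear (convex and positively homogeneous) losses $\ell_1,\dots,\ell_n:\mathbb R^d\to\mathbb R$. Their *magnitudes* are the seminorms $N_i(w)=\max\{\ell_i(w),\ell_i(-w)\}$. The data set has *rank one* if $N_i(w)=|\langle a_i,w\rangle|$ for some vectors $a_i$.

We write $\ell(w),N(w)\in\mathbb R^n$ for the resulting vectors. Note that $|\ell_i(w)-\ell_i(w')|\le N_i(w-w')$.

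**Example 2.3.** Linear portfolio losses have rank one. After adding a constant coordinate to $w$, so do the absolute, pinball and hinge losses. Multi-output residuals $\|A_iw-b_i\|$, in arbitrary norms, belong to the general class. So does any supremum of a bounded family of affine functions.

**Definition 2.4.** A *coreset* is a probability measure $Q$ on the data with at most $m$ atoms. Its error $\operatorname{err}_R(Q)$ is the least $\delta$ such that
$$
|R_Q(\ell(w))-R_P(\ell(w))|\le\delta\,R_P(N(w))\qquad\forall w\in\mathbb R^d.
$$

When the losses are seminorms, $\ell=N$ and this is the relative error. We define $\varepsilon_\phi$ by (1), with $D=1$ for the rank one class and $D=\sqrt d$ for the general class. Taking $u=1$ shows that $\varepsilon_\phi^2\ge d/m$.

## 3 Stratifying the Data

We first show that after setting aside about $k$ points, the remaining losses have small entropy. The size of a model will be measured by a Huber function of its $k$ largest magnitudes.

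**Definition 3.1.** Put $\kappa_h=1$ in the rank one class and $\kappa_h=h$ in the general class. Let
$$
\psi_h(y)=\frac{\min\{y,\kappa_hy^2\}}h,\qquad
K_{k,h}=\Big\{w:\frac1k\sum_{i\le k}\psi_h\big(N(w)^\downarrow_i\big)\le\frac1d\Big\},
$$
where $N(w)^\downarrow$ is $N(w)$ sorted in decreasing order.

**Proposition 3.2.** *There is $\Lambda\lesssim1$ with the following property. For every integer $k\in[10dL,n]$ there is $A_k\subseteq[n]$, with $|A_k|\le2kL$, such that:*

1. *for each dyadic $h\le n^2$, the set $\{(\ell_j(w))_{j\notin A_k}:w\in K_{k,h}\}$ is covered by $e^{\Lambda h}$ cubes of radius $\Lambda$;*
2. *$N_j(w)\le\Lambda$ for all $j\notin A_k$ and $w\in K_{k,1}$.*

*For rank one data with rational $a_i$, the set $A_k$ can be found in polynomial time.*

*Proof.* Deferred to Appendix A.1. ∎

The idea in the general class is a coding argument. Suppose that many disjoint groups of points could each record $h$ bits about a model. Adding up models from different groups, with random signs, gives one vector from which most of these bits can be recovered. But a vector in $\mathbb R^d$, known to polynomial precision, holds only about $dL$ bits.

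## 4 A Universal Coreset

Assume $m\ge40dL^2$. Otherwise Theorem 4.3 below is vacuous, because $\varepsilon_\phi^2\ge d/m$.

**Definition 4.1.** Let $m_0=\lfloor m/(3L)\rfloor$ and $k_r=2^rm_0$, and put $A_k=[n]$ for $k>n$. The *strata* are
$$
B_r=A_{k_{r+1}}\setminus(A_{k_0}\cup\dots\cup A_{k_r}),\qquad r\ge0,\quad k_r\le n.
$$
The *stratified coreset* $Q$ agrees with $P$ on $A_{k_0}$ and on every stratum with at most $m_0$ points. From each other stratum $B$ it draws $m_0$ independent uniform points and gives each draw the mass $P(B)/m_0$.

There are at most $L$ strata, so $Q$ has at most $3Lm_0\le m$ atoms. Each atom has mass at least $1/n$, and $Q(B)=P(B)$ for every stratum. The next statement compares $P$ and $Q$ in both directions.

**Proposition 4.2.** *With probability at least $1-1/n$, the following holds for all $R$ with $\varepsilon_\phi\le1$ and all $w$ with $R_P(N(w))=1$. Let $X\in\{\ell(w),\ell(w)^+,\ell(w)^-\}$, let $(\mu,\mu')$ be $(P,Q)$ or $(Q,P)$, and let $s\in[1/n,1]$ and $c\in[-n,n]$. If*
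$$
\mu(X>c)\le10s\qquad\text{and}\qquad\mathbb E_\mu(X-c)^+\le10s/\phi(s), \tag{3}
$$
*then*
$$
T_s^{\mu'}(X)\le sc+\mathbb E_\mu(X-c)^++L^C\varepsilon_\phi\,s/\phi(s).
$$

*Proof.* Deferred to Appendix A.2. ∎

**Theorem 4.3.** *For every data set, with probability at least $1-1/n$, the stratified coreset satisfies*
$$
\operatorname{err}_R(Q)\le L^C\varepsilon_\phi
$$
*simultaneously for all r.i. coherent risk measures and norms $R$ for which the right-hand side is at most $1$. For rational rank one data, $Q$ can be sampled in polynomial time.*

*Proof.* We work on the event of Proposition 4.2. The case $N(w)=0$ is trivial, so normalize $R_P(N(w))=1$. By Proposition 2.1, $T_s^P(N(w))\le s/\phi(s)$. In particular, all losses lie in $[-n,n]$. We claim that
$$
|T_s^Q(X)-T_s^P(X)|\lesssim\varepsilon_\phi\,s/\phi(s),\qquad 1/n\le s\le1, \tag{4}
$$
for $X=\ell(w)^\pm$ and for $X=\ell(w)$. We apply Proposition 4.2 with $c$ the minimizer in (2). Only the second condition in (3) needs checking.

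Let $X=\ell(w)^\pm$. Then $c\ge0$, so $\mathbb E_\mu(X-c)^+\le T_s^\mu(X)$, and (3) holds for $\mu=P$. If the constant in the theorem is large enough, the conclusion gives $T_s^Q(X)\le2s/\phi(s)$. Thus (3) also holds for $\mu=Q$, and (4) follows.

Let $X=\ell(w)$ and $s\le1/2$. For either measure, $\mathbb E_\mu X^-\le2$ and $\mu(X\le c)\ge1/2$, so $c\ge-4$. Hence
$$
\mathbb E_\mu(X-c)^+=T_s^\mu(X)-sc\le6s/\phi(s),
$$
and (4) follows again. For $s>1/2$ use the identity
$$
T_s(X)=T_s(X^+)-T_1(X^-)+T_{1-s}(X^-).
$$
Under both measures $r\mapsto T_r$ is linear on $[0,1/n]$. So each of the three terms changes by $\lesssim\varepsilon_\phi$, while $s/\phi(s)\ge1/2$. This proves (4).

Now put $Y=\sum_j\chi_{[0,s_j]}/\phi(s_j)$, summed over all $s_j=2^j/n\le1$ with $j\ge0$. Then $R(Y)\le L+1$. Moreover, $T_s(Y)\ge s/(2\phi(s))$ for $s\ge1/n$, and $T_s(Y)$ is linear below $1/n$. Let $X_P,X_Q$ be the decreasing quantile functions of $\ell(w)$ under $P$ and $Q$. Since $Y$ is also decreasing, (4) gives a number $a\lesssim\varepsilon_\phi$ with
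$$
T_s(X_Q)\le T_s(X_P)+aT_s(Y)=T_s(X_P+aY)\qquad\forall s.
$$
Proposition 2.1 and subadditivity yield $R(X_Q)\le R(X_P)+a(L+1)$. The reverse inequality is proved in the same way. ∎

## 5 Tail-Specific Lower Bounds

One might expect a coreset designed for a single $R$ to do much better than a universal one. The next theorem limits this possibility. Recall that the spectral risk measure, or Lorentz norm, of a concave $\phi$ is $R_\mu(X)=\int_0^\infty\phi(\mu(X>y))\,dy$ for $X\ge0$.

**Theorem 5.1.** *In each case below there is a data set of at most $n^5$ seminorms on $\mathbb R^d$, in the stated class, on which every coreset $Q$ with at most $m$ atoms obeys the stated bound.*

1. *In either class, let $R$ be any r.i. coherent risk measure or norm with $\varepsilon_\phi\ge L^C$. Then $\operatorname{err}_R(Q)\ge1/C$.*
2. *In the general class, let $d\ge L^C$ and let $R$ be spectral. Then $\operatorname{err}_R(Q)\gtrsim\min\{1,\varepsilon_\phi\}$.*
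3. *In the general class, let $d\ge L^C$ and let $R$ be any r.i. coherent risk measure with $\phi(ut)\le\Gamma\phi(u)\phi(t)$ for all $u,t\in(0,1]$. Then $\operatorname{err}_R(Q)\gtrsim\min\{1,\varepsilon_\phi/\Gamma\}$.*

*Proof.* Deferred to Appendix A.3.1. ∎

**Remark 5.2.** For fixed $m$ and $n$, the quantity $\varepsilon_\phi^2$ grows at least like $\sqrt d$. In the general class, this follows by replacing $u$ with $\min\{1,\sqrt\lambda u\}$ when $d$ is replaced with $\lambda d$. Theorems 4.3 and 5.1 therefore locate, for every $R$ and up to a power of $L$, the largest dimension that $m$ points can serve. The lower bound uses a polynomially larger data set, which changes $L$ only by a constant factor.

### 5.1 Marcinkiewicz, Orlicz and Lorentz Compared

At constant accuracy, the fundamental function is thus all that matters. At high accuracy, part 3 does not extend from risk measures to norms. Consider the Marcinkiewicz norm $M(X)=\sup_s\phi(s)T_s(|X|)/s$.

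**Proposition 5.3.** *Let $\phi(t)=t^{1/p}$ with $p>2$, and let the losses be seminorms. There is a constant $C_p$ such that, with probability at least $1-1/n$, the stratified coreset satisfies*
$$
\operatorname{err}_M(Q)\le L^{C_p}\sqrt{Dd^{p/2}/m},
$$
*provided that the right-hand side is at most $1$.*

*Proof.* Deferred to Appendix A.3.2. ∎

For accuracy $\delta$ in the general class, the size needed by the Marcinkiewicz norm therefore grows at most like $\delta^{-2}$. By Theorem 5.1, it grows like $\delta^{-p}$ for every coherent risk measure with $\phi(t)\asymp t^{1/p}$. These include the spectral risk measure, the divergence risk measure, and the translation equivariant Marcinkiewicz risk measure, whose norm is equivalent to $M$.

## 6 Application

For seminorm losses, minimizing $R_Q$ over any set of models gives a $(1+\delta)/(1-\delta)$ approximation to the minimum of $R_P$, where $\delta=\operatorname{err}_R(Q)<1$. Squared losses are covered by the r.i. norm $R(X^2)^{1/2}$, whose fundamental function is $\sqrt\phi$. For linear portfolio losses, Theorem 4.3 is a scenario reduction valid for all portfolios and risk measures at once.

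The table gives the size $m$ at which $\varepsilon_\phi$ falls to $\delta$. We omit logarithms, and constants depending on $p$ or on the divergence radius.

| Risk measure | $\phi(t)\asymp$ | Rank one | General |
|---|---|---|---|
| $\operatorname{CVaR}_\alpha$ | $\min\{1,\frac t{1-\alpha}\}$ | $\frac d{(1-\alpha)\delta^2}$ | $\frac d{(1-\alpha)\delta^2}$ |
| LlogL | $t\log(e/t)$ | $d/\delta^2$ | $d/\delta^2$ |
| Pareto, $1<p<2$ | $t^{1/p}$ | $d/\delta^2$ | $d^{(p+1)/2}/\delta^2$ |
| $\chi^2$ | $\sqrt t$ | $d/\delta^2$ | $d^{3/2}/\delta^2$ |
| Pareto, $p>2$ | $t^{1/p}$ | $d^{p/2}/\delta^p$ | $d^{(p+1)/2}/\delta^p$ |

In each row $\sigma\asymp\phi$. The supremum in (1) is attained, up to constants, at $u=1-\alpha$ for CVaR, at $u=D^{-p}$ for $p\le2$, and at $u=D/m$ for $p>2$. The last column is tight in both $d$ and $\delta$ by Theorem 5.1. The rank one column is tight at constant accuracy.

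**Example 6.1.** The Kullback-Leibler divergence risk measure has $\phi(t)\asymp1/\log(e/t)$. Take $n=m$, $t=1$ and $u=1/m$ in the rank one construction of Appendix A.3.1. Once $d$ exceeds a power of $\log m$, this gives $2m$ points on which every coreset of size $m$ has error above $1/2$.

## 7 Conclusion

The fundamental function determines how far a data set can be compressed, and the compression need not know the risk measure. The choice among functionals with the same fundamental function shows only in the dependence on accuracy.

Several questions remain. We have not optimized the powers of $\log n$. For general losses we give no efficient algorithm for finding the strata. For rank one losses, and for functionals outside parts 2 and 3 of Theorem 5.1, our lower bound concerns constant accuracy only.

#### Broader Impact Statement

Discarding data can hide the individuals with the largest losses. Our results say when this can be avoided for a given data set. They say nothing about people who are absent from it.

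## A Appendix

### A.1 Stratifying the Data

A set $J$ of coordinates is *$\lambda$-shattered* by $\mathcal F\subseteq\mathbb R^n$ if there are thresholds $y_j$ such that, for every $\tau\in\{\pm1\}^J$, some $x\in\mathcal F$ satisfies $\tau_j(x_j-y_j)\ge\lambda$ for all $j\in J$. We use three known facts.

- **E1** (Alon et al., 1997). Let $\mathcal F\subseteq[-n^2,n^2]^{n'}$ with $n'\le n$, and let $\lambda\ge1$. If no set of size $h$ is $\lambda$-shattered, then $\mathcal F$ is covered by $e^{ChL^2}$ cubes of radius $4\lambda$.
- **E2** (the dual Sudakov inequality of Pajor and Tomczak-Jaegermann; Ledoux & Talagrand, 1991, (3.15)). Given at most $n$ vectors with $\|\alpha_j\|_2\le1$, a Euclidean ball of radius $r$ is covered by $e^{Cr^2L}$ unit balls of the seminorm $\max_j|\langle\alpha_j,\cdot\rangle|$.
- **E3** (the maximal inequality for random signs). For a uniform sign vector $\xi$ and a finite set $V$, $\mathbb E\max_{v\in V}\langle\xi,v\rangle\le\sqrt{2\ln|V|}\max_{v\in V}\|v\|_2$.

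#### A.1.1 Proof of Proposition 3.2

Write $K=K_{k,h}$ and $\|w\|=\max_iN_i(w)$. For $w\in K$ we have $\psi_h(\|w\|)\le n$, and hence $\|w\|\le hn$. By a volume argument, the ball $\{\|w\|\le n^3\}$ has a $1$-net $W$ with $|W|\le(3n^3)^d\le2^{4dL}$. This proves part 1 for $h>d$, whatever $A_k$ is. Assume from now on that $h\le d$. We will use that
$$
\frac1{|U|}\sum_{j\in U}\psi_h(N_j(w))\le\frac1d\qquad\text{if } w\in K\text{ and }|U|\ge k. \tag{5}
$$

**The general class.** Let $\lambda=500L$ and $M=\lceil k/h\rceil$. We claim that $\{\ell(w):w\in K\}$ does not $\lambda$-shatter $M$ disjoint sets of size $h$.

Suppose that it shatters $J_1,\dots,J_M$, with thresholds $y_j$ and witnesses $w_{a,\tau}\in K$ for $\tau\in\{\pm1\}^{J_a}$. For $j\in J_a$, choose linear functionals $z_{j,\tau}\le\ell_j$ with equality at $w_{a,\tau}$, and put $\tilde\ell_j=\max_\tau z_{j,\tau}$. Then $|z_{j,\tau}|\le N_j$, and $\tilde\ell_j$ agrees with $\ell_j$ at all witnesses of $J_a$.

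Let $r=\lceil10dL/h\rceil$, so that $2\le r\le M$ and $10dL\le rh\le11dL$. Choose independently a uniform $r$-subset $I\subseteq[M]$, uniform patterns $\tau^a$ and uniform signs $\xi_a$. Set
$$
w_a=w_{a,\tau^a},\qquad Z=\sum_{a\in I}\xi_aw_a.
$$
For $a\in I$ and $j\in J_a$,
$$
|\tilde\ell_j(\xi_aZ)-\ell_j(w_a)|\le\nu_j:=\max_\tau\Big|\sum_{b\in I\setminus\{a\}}\xi_bz_{j,\tau}(w_b)\Big|.
$$
Put $Y_j=h\sum_{b\in I\setminus\{a\}}\psi_h(N_j(w_b))$. The terms with $N_j(w_b)>1/h$ contribute at most $Y_j$ to $\nu_j$. The other terms satisfy $\sum_b N_j(w_b)^2\le Y_j/h$. Applying E3 to them, with $2^{h+1}$ vectors, gives
$$
\mathbb E_\xi\,\nu_j\le Y_j+2\sqrt{Y_j}\le2Y_j+1.
$$

Now draw $a$ uniformly from $I$ and $j$ uniformly from $J_a$. If $b$ is uniform in $I\setminus\{a\}$, then given $b$ and $w_b$, the index $j$ is uniform on $\bigcup_{a'\ne b}J_{a'}$. By (5), applied to the union of all $M$ sets,
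$$
\mathbb EY_j\le h(r-1)\frac M{M-1}\cdot\frac1d\le\frac{rh}d\le11L.
$$
Thus $\mathbb E\nu_j\le23L$, and $\nu_j<\lambda/2$ with probability at least $0.9$.

We have $\|Z\|\le rhn\le n^2$, because $rh\le Mh\le n$. Choose $Z'\in W$ within distance $1$ of $Z$. For $j\in J_a$ with $a\in I$, let $\hat\tau_j\in\{\pm1\}$ be the sign of $\tilde\ell_j(\xi_aZ')-y_j$. This equals $\tau_j^a$ whenever $\nu_j<\lambda/2$. Therefore
$$
\mathbb E\sum_{a\in I}\sum_{j\in J_a}\tau^a_j\hat\tau_j\ge0.8\,rh.
$$
On the other hand, given $I$ and $\xi$, the vector $\hat\tau$ lies in a set of at most $2^{4dL}$ sign vectors, and this set does not depend on the patterns. By E3 the same expectation is at most $\sqrt{6dL\cdot rh}$. Hence $rh<10dL$, a contradiction. This proves the claim.

A maximal disjoint family of shattered $h$-sets therefore covers fewer than $k$ points. Let $A_k$ be the union of one such family for each dyadic $h\le d$. Then $|A_k|\le(L+1)k\le2kL$, and E1 gives part 1. For part 2, note that $K$ is symmetric and contains $0$. If $N_j(w)\ge2\lambda$ for some $w\in K_{k,1}$, then $\{j\}$ is shattered, so $j\in A_k$.

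**The rank one class.** We repeatedly remove a *layer* $S$ of $4d$ indices, or all remaining indices if there are fewer. Work in the span of the remaining vectors $a_i$. Choose $S$ so that $G=\sum_{i\in S}a_ia_i^\top$ is invertible and no exchange of one index increases $\det G$ by a factor above $3/2$. For rational data, local search does this in polynomial time.

Put $\alpha_{ij}=a_i^\top G^{-1}a_j$. Exchanging $i\in S$ for a remaining $j\notin S$ multiplies the determinant by $(1-\alpha_{ii})(1+\alpha_{jj})+\alpha_{ij}^2$. Since $\sum_{i\in S}\alpha_{ii}\le d$, some $\alpha_{ii}\le1/4$, and so $\alpha_{jj}\le1$. Thus
$$
a_j=\sum_{i\in S}\alpha_{ij}a_i,\qquad\sum_{i\in S}\alpha_{ij}^2=\alpha_{jj}\le1. \tag{6}
$$

Let $A_k$ consist of the first $\lceil k/(4d)\rceil$ layers, so that $|A_k|\le2k$. We may assume that it does not exhaust the data. For $w\in K$, (5) provides a layer $S\subseteq A_k$ on which $y=(\langle a_i,w\rangle)_{i\in S}$ satisfies $\sum_i\min\{|y_i|,y_i^2\}\le4h$.

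Write $y=y'+y''$, where $y'$ holds the entries of modulus above $1$. Then $y'$ has at most $4h$ nonzero entries and $\|y'\|_2\le4h$. Such vectors have a Euclidean $1$-net of size $e^{ChL}$. Also $\|y''\|_2\le2\sqrt h$, so E2 applies to $y''$ with the coefficient vectors in (6).

Taking the union over the layers, $e^{ChL}$ cubes of radius $2$ cover the vectors $(\langle a_j,w\rangle)_{j\notin A_k}$. Choosing one $w$ from each occupied cube covers the losses with radius $4$. For $h=1$, (6) gives $|\langle a_j,w\rangle|\le\|y\|_2\le6$. ∎

### A.2 A Universal Coreset

#### A.2.1 Proof of Proposition 4.2

Fix a sampled stratum $B=B_r$, and put $k=k_r$ and $t=k/n$. Then $B\cap A_k=\emptyset$ and $P(B)\le4Lt$. Each draw from $B$ has mass $\omega=P(B)/m_0\lesssim t/m$.

**The good event.** Let $g$ be supported on $B$. By Bernstein's inequality, with probability at least $1-2e^{-y}$,
$$
|\mathbb E_Qg-\mathbb E_Pg|\le\sqrt{2y\omega\,\mathbb E_Pg^2}+y\omega\|g\|_\infty.
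$$
The same inequality for $g^2$ implies $\mathbb E_Pg^2\le2\mathbb E_Qg^2+4y\omega\|g\|_\infty^2$. So with probability at least $1-4e^{-y}$, for both $\mu=P$ and $\mu=Q$,
$$
|\mathbb E_Qg-\mathbb E_Pg|\le2\sqrt{y\omega\,\mathbb E_\mu g^2}+4y\omega\|g\|_\infty. \tag{7}
$$

Let $\mathcal N_h$ be the set of cube centres from Proposition 3.2, restricted to $B$. By part 2 we may take $\mathcal N_1=\{0\}$. Let $V_h$ consist of all vectors $\vartheta(2^jz)-\Lambda2^j$, where $z\in\mathcal N_h$, $j\in\mathbb Z$, $n^{-2}\le2^j\le n^4$, and $\vartheta$ is the identity, the positive part or the negative part. Then $\ln|V_h|\lesssim h$.

Take $y=L^Ch$. By a union bound, with probability at least $1-1/n$, (7) holds for all sampled strata, all dyadic $h\le n^2/2$, and all
$$
g=\big((v'-c)^+-(v-c)^+\big)\chi_B,\qquad v\in V_h,\quad v'\in V_{2h},\quad c\in\tfrac1n\mathbb Z\cap[-n,n].
$$
This event does not depend on $R$ or $w$. Assume that it occurs, and fix $R,w,X,\mu,s,c$ as in the proposition. Rounding $c$ up to the grid preserves (3) and costs at most $s/n\le\varepsilon_\phi s/\phi(s)$. So let $c$ lie on the grid.

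**Approximating the losses.** For dyadic $h\le n^2$, put $x_v=dv/(th)$. Let $e_h$ be the smallest number $2^j$, $j\in\mathbb Z$, that is at least
$$
2L\sup_{1/n\le v\le t}\frac{\min\{x_v,\sqrt{\kappa_hx_v}\}}{\phi(v)}.
$$
The numbers $e_h$ are non-increasing in $h$ and lie in $[n^{-2},n^4]$.

Proposition 2.1 gives $N(w)_i^\downarrow\le1/\phi(v)$ for $v=i/n$. With $y_i=N(w)_i^\downarrow/e_h$ and $i\le k$, it follows that
$$
\frac dk\psi_h(y_i)=\frac{x_v}i\min\{y_i,\kappa_hy_i^2\}\le\frac1{2Li}.
$$
Summing over $i$ shows that $w/e_h\in K_{k,h}$. By homogeneity there is $X_h\in V_h$ with
$$
X-2\Lambda e_h\le X_h\le X\quad\text{on }B. \tag{8}
$$
The vector $X_1$ is constant, and $|X|\le\Lambda e_1$ on $B$.

**The role of the fundamental function.** Let $H$ be the largest dyadic number not exceeding $\max\{1,ms/t\}$, so that $H\le n^2$. Put $\rho_h=e_h\phi(s)$ and $\theta_h=\min\{1,ht/(ms)\}$. We claim that
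$$
\theta_h\min\{\rho_h,\rho_h^2\}\lesssim\varepsilon_\phi^2\qquad\text{for dyadic }h\le H. \tag{9}
$$
If $ms<t$, then $h=\theta_h=1$, and raising $s$ to $t/m$ only increases $\rho_1$. We may therefore assume $ht\le ms$.

Fix $v\in[1/n,t]$ and put $u=s/v$, $q=\phi(s)/\phi(v)$ and $\rho=q\min\{x_v,\sqrt{\kappa_hx_v}\}$. Since $\rho_h\lesssim\sup_v\rho$, it suffices to show that $\theta_h\min\{\rho,\rho^2\}\le\varepsilon_\phi^2$. We have $\theta_h=d/(mux_v)$. Also $hx_v\le d$, which gives $\min\{x_v,\kappa_h\}\le D$. Hence
$$
\theta_h\rho\le\frac dm\cdot\frac qu,\qquad\theta_h\rho^2\le\frac dm\cdot\frac{Dq^2}u. \tag{10}
$$
There are three cases.

- If $u\ge1$, then $q\le u$, so $\theta_h\rho\le d/m\le\varepsilon_\phi^2$.
- If $D/m\le u<1$, then $q\le\sigma(u)$, and we conclude by (1).
- Since $u\ge s/t\ge1/m$, the case $u<D/m$ requires $D=\sqrt d$. Then $\rho\le q\sqrt d\le\rho_*:=D\sigma(D/m)$ and $\theta_h\le1$. The choice $u=D/m$ in (1) shows that $\varepsilon_\phi^2\ge\min\{\rho_*,\rho_*^2\}$.

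This proves (9). Since $\varepsilon_\phi\le1$, $\theta_h\le1$ and $\theta_H\ge1/2$, it follows that
$$
\theta_h\rho_h\lesssim\varepsilon_\phi,\qquad\rho_H\lesssim\varepsilon_\phi. \tag{11}
$$

**Chaining.** For dyadic $h<H$, let $g_h=((X_{2h}-c)^+-(X_h-c)^+)\chi_B$. By (8), $|g_h|\le\min\{2\Lambda e_h,(X-c)^+\}$. So (3) gives
$$
\mathbb E_\mu g_h^2\lesssim\frac s{\phi(s)^2}\min\{\rho_h,\rho_h^2\}.
$$
Since $h\omega\lesssim\theta_hs$, we obtain from (7), (9) and (11) that
$$
|\mathbb E_Qg_h-\mathbb E_Pg_h|\lesssim\frac s{\phi(s)}\Big(\sqrt{\theta_h\min\{\rho_h,\rho_h^2\}}+\theta_h\rho_h\Big)\lesssim\varepsilon_\phi\frac s{\phi(s)}.
$$
The function $(X_1-c)^+\chi_B$ has the same mean under $P$ and $Q$, because $Q(B)=P(B)$.

Let $\tilde X$ equal $X_H$ on each sampled stratum, with that stratum's $H$, and let it equal $X$ elsewhere. Summing over the strata and over $h$ gives
$$
|\mathbb E_Q(\tilde X-c)^+-\mathbb E_P(\tilde X-c)^+|\lesssim\varepsilon_\phi\,s/\phi(s).
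$$
By (8) and (11), $X-\zeta\le\tilde X\le X$ for some $\zeta\lesssim\varepsilon_\phi/\phi(s)$. Using the threshold $c+\zeta$ in (2),
$$
T_s^{\mu'}(X)\le s(c+\zeta)+\mathbb E_{\mu'}(\tilde X-c)^+\le sc+\mathbb E_\mu(X-c)^++L^C\varepsilon_\phi\,s/\phi(s).\qquad∎
$$

### A.3 Tail-Specific Lower Bounds

The following lemma says that a sparse measure must rank some sets in the wrong order, even within a small fixed family.

**Lemma A.1.** *For dyadic $k$ there is a family $\mathcal S$ of at most $(k+1)^6$ subsets of $[k]$, containing $\emptyset$, with the following property. Let $Q$ be a nonnegative measure that vanishes on at least $k/2$ points. Then for each integer $0\le j<k/2$ there are $S,S'\in\mathcal S$ with*
$$
|S|=j,\qquad|S'|\ge j+\sqrt{j+1}/50,\qquad Q(S')\le Q(S).
$$

*Proof.* The case $k=1$ is immediate. Otherwise identify $[k]$ with the field of $k$ elements, and fix a set $I_j$ of each size $0\le j\le k$. Let $\mathcal S$ consist of all unions $\pi I_j\cup\pi'I_{j'}$, where $\pi,\pi'$ are invertible affine maps.

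If $j<36$, take $S=I_j$ and add one point of mass zero. If $Q=0$, take $S=I_j$ and $S'=[k]$. In the remaining case put $\bar Q=Q([k])/k>0$. The affine group is 2-transitive, so for uniform $\pi$,
$$
\operatorname{Var}Q(\pi I_j)=\frac{j(k-j)}{k-1}\cdot\frac1k\sum_x\big(Q(\{x\})-\bar Q\big)^2\ge\frac{j\bar Q^2}4.
$$
Hence two images $S,S_0$ of $I_j$ satisfy $Q(S)-Q(S_0)\ge\bar Q\sqrt j/2$.

Let $i=\lfloor\sqrt j/6\rfloor$. For uniform $\pi'$, the mean of $|\pi'I_i\setminus S_0|-Q(\pi'I_i)/(4\bar Q)$ is at least $i/4$. So some $\pi'$ has $|\pi'I_i\setminus S_0|\ge i/4\ge\sqrt{j+1}/50$ and $Q(\pi'I_i)\le3i\bar Q\le\bar Q\sqrt j/2$. Take $S'=S_0\cup\pi'I_i$. ∎

#### A.3.1 Proof of Theorem 5.1

For $u\in[D/m,1]$ and $t\in[1/n,1]$, put
$$
q=\frac{\phi(ut)}{\phi(t)},\qquad\eta^2=\frac{dq}{mu}\min\{1,Dq\}.
$$
For parts 1 and 2, choose $u,t$ with $\eta\ge\varepsilon_\phi/2$. For part 3, choose $t=1$ and $u$ with $\eta\ge\varepsilon_\phi/(2\Gamma)$.

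We construct a set $U$ of losses and pad it with zero losses to $\lfloor|U|/t\rfloor$ points. Here $P$ is uniform on the padded data set. Thus $t\le P(U)\le2t$ and $\phi(P(U))\le2\phi(t)$. Let $Q$ be any coreset and $\delta=\operatorname{err}_R(Q)$.

**The rank one class.** Assume $\eta\ge L^C$. Then $d\ge\eta^2$ is large. Normalized random sign vectors provide unit vectors $x_1,\dots,x_{2m}\in\mathbb R^{d-1}$ with $|\langle x_i,x_j\rangle|\le C\sqrt{L/d}$ for $i\ne j$. Let $U$ consist of the losses $|w_0+\langle x_i,w\rangle|$. There are at most $2n^2$ points in total.

Suppose that $\delta\le1/2$. The model $(w_0,w)=(1,0)$ shows that $\phi(Q(U))\le3\phi(t)$. Choose $J\subseteq U$ outside the support of $Q$, with $|J|=\lceil um\rceil\le2um$. Then $P(J)\ge ut/2$. By Hoeffding's inequality there are signs $\xi_j$ such that, for all $i\in U$,
$$
\Big|\sum_{j\in J\setminus\{i\}}\xi_j\langle x_i,x_j\rangle\Big|\le CL\sqrt{um/d}=CLq/\eta\le q/100.
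$$
At the model $(0,\sum_{j\in J}\xi_jx_j)$, the risk under $P$ is at least $0.99\,\phi(ut/2)\ge0.49\,q\phi(t)$. The risk under $Q$ is at most $0.03\,q\phi(t)$. This contradicts $\delta\le1/2$.

**The general class: construction.** Since $mu\ge\sqrt d$,
$$
\eta^2\le\sqrt d\,q\min\{1,\sqrt d\,q\}. \tag{12}
$$
In particular, $d\ge L^C$ in part 1 as well. Put $\beta=\max\{q/16,\,100L/\sqrt d\}\le1$.

Let $b=\lceil4/\beta\rceil$ and $r=\lfloor(d-1)/b\rfloor$, so that $r\ge\beta d/20$ and $r/b\ge100L^2$. Regard $[r]\times[b]$ as a set of coordinates of $\mathbb R^{d-1}$. The graphs of two random maps $[r]\to[b]$ share more than $2r/b$ points with probability at most $e^{-r/(3b)}<n^{-2}$. So there are $M=\lfloor1/u\rfloor\le n$ coordinate sets of size $r$ whose pairwise intersections have size at most $\beta r/2$.

On each of these sets, greedy selection and Hoeffding's inequality give at least $e^{r/8}/2$ unit vectors with entries $\pm r^{-1/2}$ and pairwise inner products of modulus at most $1/2$. Vectors on different sets have inner products of modulus at most $\beta/2$.

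Let $g=\lfloor\beta d/(CL)\rfloor\ge1$, and let $k$ be the least dyadic number with $k\ge8mu/g$. The set $U$ consists of $M$ *blocks*, each made of $g$ *cells* of $k$ points. Then $|U|\le16n^2$, so the padded data set has at most $n^5$ points. A block has mass $s\in[ut,4ut]$, and hence $q\phi(t)\le\phi(s)\le4q\phi(t)$.

Call a subset $\Theta$ of a block *admissible* if it meets each cell in a member of the family $\mathcal S$ from Lemma A.1. There are at most $2^{24Lg}\le e^{r/8}/2$ admissible sets. We assign to those of block $a$ distinct vectors $x_{a,\Theta}$ from the $a$-th coordinate set. A point $j$ of block $a$ receives the seminorm
$$
\ell_j(w_0,w)=\max\Big\{\beta|w_0|,\ \max_\Theta\,(1+\chi_\Theta(j))\,|\langle x_{a,\Theta},w\rangle|\Big\}.
$$
Writing $B$ for block $a$, the bounds on inner products show that the loss vector at $(1,x_{a,\Theta})$ is exactly
$$
X_\Theta=\beta\chi_U+(1-\beta)\chi_B+\chi_\Theta.
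$$

**The general class: error.** Fix a block $B$ that contains at most $m/M\le2mu$ atoms of $Q$. At least half of its cells contain at most $4mu/g\le k/2$ atoms. Call these cells *sparse*, and let $g'\ge g/2$ be their number.

By rearrangement invariance and monotonicity, $R_P(X_\Theta)=F(|\Theta|)$ for a non-decreasing function $F$, and $R_Q(X_\Theta)$ is a non-decreasing function of $Q(\Theta)$. Also $F\le2\beta\phi(t)+2\phi(s)\le130\beta\phi(t)$. For admissible sets it follows that
$$
Q(\Theta')\le Q(\Theta)\quad\Longrightarrow\quad F(|\Theta'|)\le F(|\Theta|)+260\,\delta\beta\phi(t).
$$
Apply Lemma A.1 in every sparse cell, and take the empty set in the other cells. For $j<k/2$ and $j'=j+\lceil\sqrt{j+1}/50\rceil$, this gives
$$
F(g'j')\le F(g'j)+260\,\delta\beta\phi(t).
$$
Starting from $j=0$, at most $C\sqrt k$ such steps reach $j\ge k/2$. At that point $g'j\ge|B|/4$. Averaging the loss vector over permutations of $B$ does not increase $R_P$. Therefore
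$$
\Delta:=R_P\big(X_\emptyset+\tfrac14\chi_B\big)-R_P(X_\emptyset)\le C\sqrt k\,\delta\beta\phi(t). \tag{13}
$$

In each part of the theorem, $\Delta\ge\phi(s)/8$:

1. By (12), $\sqrt d\,q\ge\eta^2$, so $\beta=q/16$. Then $\Delta\ge\frac54\phi(s)-2\beta\phi(t)-\phi(s)\ge\phi(s)/8$.
2. The integral formula for a spectral risk measure gives $\Delta=\phi(s)/4$.
3. Here $\chi_U=1$, and translation equivariance gives $\Delta=\phi(s)/4$.

Thus (13) yields $\delta\ge q/(C\beta\sqrt k)$.

In part 1 we have $dq/(mu)\ge\eta^2$, which forces $g\ge8mu$ and $k=1$. Since $\beta=q/16$, we get $\delta\ge1/C$.

In parts 2 and 3, $k\lesssim\max\{1,mu/(\beta d)\}$ and $q/\beta\gtrsim\min\{1,\sqrt d\,q\}$. Using (12) for the first term below,
$$
\delta\gtrsim\min\Big\{\frac q\beta,\ \sqrt{\frac{dq}{mu}\cdot\frac q\beta}\Big\}\gtrsim\min\{1,\eta\}.\qquad∎
$$

#### A.3.2 Proof of Proposition 5.3

In this proof the exponent hidden in $\lesssim$ may depend on $p$. Put $\delta^2=Dd^{p/2}/m$. Formula (1) gives $\varepsilon_\phi\le\delta^{2/p}$. Work on the good event of Appendix A.2.1, and let $X=N(w)$ with $M_P(X)=1$. For $C_p$ large, Theorem 4.3 gives $M_Q(X)\in[1/2,3/2]$.

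Fix $\mu\in\{P,Q\}$ and $s\in[1/n,1]$. Write $M_\mu=M_\mu(X)$ and put $c=(1-1/p)M_\mu s^{-1/p}$, so that $1/(4\phi(s))\le c\le n$. From $T_r^\mu(X)\le M_\mu r^{1-1/p}$ we obtain
$$
\mu(X>c)\le(M_\mu/c)^p\le4s,\qquad
\mathbb E_\mu(X-c)^+=\sup_r\big(T_r^\mu(X)-rc\big)\le M_\mu s^{1-1/p}-sc.
$$
So (3) holds.

Now repeat the proof of Proposition 4.2. A stratum on which $X\le c$ contributes nothing, and we set $\tilde X=X$ there. On every other sampled stratum,
$$
s^{-1/p}/4\le c\le\Lambda e_1\lesssim\sqrt d\,t^{-1/p}.
$$
Hence $s/t\gtrsim d^{-p/2}$, and $ms\ge t$ if $C_p$ is large. In (10), the case $u\ge1$ gives $\theta_h\rho\le d/m\le\delta^2$. For $s/t\le u<1$ we get
$$
\theta_h\rho^2\le\frac{dD}m\,u^{2/p-1}\lesssim\delta^2.
$$
Thus (9) holds with $\delta$ in place of $\varepsilon_\phi$, and so does the remainder of that proof. We conclude that
$$
T_s^{\mu'}(X)\le(M_\mu+L^{C_p}\delta)\,s^{1-1/p}.
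$$
All atoms have mass at least $1/n$, so the supremum defining $M_{\mu'}$ may be restricted to $s\ge1/n$. Hence $M_{\mu'}\le M_\mu+L^{C_p}\delta$ for both choices of $\mu$. ∎

### A.4 Plain Language Summary

Large data sets are often replaced by a small weighted selection of examples. This is well understood when a model is judged by its average error. It is harder when large errors count for more, because the few examples on which a model fails must be represented, and they differ from model to model. We give a way to select examples that works for all such standards of judgement at once. We also give a formula for how many examples each standard needs, and we show that no other selection can manage with substantially fewer in the worst case. The formula depends only on how much weight the standard gives to a rare event.
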